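\documentclass[runningheads,a4paper]{llncs}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\SAT}{\mbox{\sc Sat}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\mathtt{L}}
\newcommand{\tF}{\mathtt{F}}
\newcommand{\tI}{\mathtt{I}}
\newcommand{\tM}{\mathtt{M}}

\begin{document}

\title{Satisfaction with opinion leaders and mediators:\\
a counterexample and a short proof of a corrected axiomatization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Satisfaction with opinion leaders and mediators}
\institute{}
\maketitle

\begin{abstract}
An OLFM system is a layered society with an odd number $n$ of actors. Each actor keeps its initial decision unless its predecessors unanimously oppose it, and the society then decides by majority. The main theorem of Riquelme~\cite{Riq14} states that seven properties characterize the \emph{satisfaction} score on these systems. We show that this statement is true for $n=1$ and $n=3$, and false for every odd $n\geq5$, where no score has all seven properties.

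We then prove a corrected theorem for all OLFM systems: satisfaction is the only score that satisfies symmetry, equal gain, normalization and a new inclusion--exclusion property, which strengthens dictated independence. The uniqueness proof has three short steps. It uses neither induction nor the known axiomatization for societies without mediators.
\end{abstract}

\section{Introduction}

In a society with opinion leaders, the vote that an actor casts may differ from the one it first preferred. The \emph{satisfaction} score records how often the collective decision nevertheless agrees with that first preference. It is a form of the Rae index~\cite{Rae69}, and it differs from the Banzhaf value by a constant~\cite{DS79}.

Van den Brink, Rusinowska and Steffen~\cite{BRS09,BRS13} studied this score in \emph{opinion leader-follower systems}, or OLF systems, which have two layers. They characterized it by seven properties, assuming that a follower yields only to unanimous leaders. Riquelme~\cite{Riq14} added \emph{mediators}, who both receive and exert influence, and called the resulting societies OLFM systems. The main result of that paper, its Theorem~4, asserts that the characterization extends to OLFM systems once two of the seven properties are adapted. Later work~\cite{MRS16} examines the complexity of computing the score in related models. We know of no other proof of that theorem, and of no correction.

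The theorem cannot be proved as stated, because it is false. With five actors, satisfaction already violates both adapted properties. For every odd $n\geq 5$ the seven properties are inconsistent, so only the cases $n=1,3$ survive (Theorem~\ref{the:false}).

What we offer instead is a short proof of a corrected statement, for the same score and the same class of systems (Theorem~\ref{the:main}). It uses four properties. Three of them are required in~\cite{Riq14}: symmetry, normalization, and equal gain for edges leaving the first layer. The fourth is an inclusion--exclusion property, which strengthens dictated independence and which we have not found in earlier work. Some addition is unavoidable: for $n\geq7$, restricting the two faulty properties to edges leaving the first layer does not determine the score. The argument in~\cite{Riq14} starts from the theorem of~\cite{BRS13} and builds a system edge by edge. Ours does not use that theorem, and it treats all actors below the first layer in one line.

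Section~\ref{sec:sat} recalls the score, and Section~\ref{sec:sys} the systems and their proposed properties. Section~\ref{sec:res} contains the results and their proofs. We end with some remarks.

\section{Collective decisions and satisfaction}
\label{sec:sat}

Throughout, $V=\{1,\dots,n\}$ is a fixed set of actors and $n$ is odd. We write the two decisions as $-1$ and $1$. For an \emph{initial decision vector} $x\in\{-1,1\}^n$, let $x^v$ be $x$ with the sign of $x_v$ reversed.

\begin{definition}
Given a collective decision function $C:\{-1,1\}^n\to\{-1,1\}$, the \emph{satisfaction} of the actor $v$ is
\begin{equation}\label{eq:sat}
\SAT(v)=|\{x\mid C(x)=x_v\}|=2^{n-1}+\frac12\sum_x x_v\,C(x).
\end{equation}
\end{definition}

If $C$ is nondecreasing, pairing $x$ with $x^v$ shows that $\SAT(v)\geq2^{n-1}$, with equality exactly when $C$ does not depend on $x_v$. The excess over $2^{n-1}$ is the Banzhaf value~\cite{DS79}.

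\section{OLF and OLFM systems}
\label{sec:sys}

Let $G$ be an acyclic digraph on $V$, and let $P_G(v)$ and $S_G(v)$ be the sets of predecessors and successors of $v$. \emph{Opinion leaders} have only successors, \emph{followers} have only predecessors, \emph{mediators} have both, and \emph{independent actors} have neither. These four sets of actors are denoted by $\tL$, $\tF$, $\tM$ and $\tI$.

\begin{definition}\label{def:olfm}
The digraph $G$ is an \emph{OLFM system} if $V$ splits into layers $\cL_1,\cL_2,\dots$ such that $\cL_1=\tL\cup\tI$ and each edge goes from a layer to the next one. An \emph{OLF system} is an OLFM system without mediators.
\end{definition}

\begin{definition}
Given $G$ and $x$, the \emph{final decisions} $c_v$ are computed in topological order by
\[
c_v=\begin{cases}
b & \text{if $P_G(v)\neq\emptyset$ and $c_u=b$ for all $u\in P_G(v)$},\\
x_v & \text{otherwise}.
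\end{cases}
\]
The collective decision $C_G(x)$ is the sign of $\sum_v c_v$, and $\SAT_G$ is the satisfaction score of $C_G$.
\end{definition}

This is the model of~\cite{Riq14}.\footnote{The rule is displayed there for OLF systems, with $x_u$ in place of $c_u$. For OLFM systems it is evaluated layer by layer, and Table~1 of~\cite{Riq14} confirms that final decisions are passed on. Passing on initial decisions would not save the theorem. With five actors and the edges $(1,2)$ and $(2,3)$, actor~2 would then score $20$, against $16$ with the edge $(1,2)$ alone, contrary to property~3 below.}
When $v$ has predecessors, $c_v$ is the minimum of their final decisions if $x_v=-1$, and the maximum if $x_v=1$. So every step of the process is nondecreasing in its inputs, and so is $C_G$.

\subsection{The proposed properties}

A \emph{score} on a class of acyclic digraphs assigns a real number $f_G(v)$ to each $G$ in the class and each $v\in V$. Whenever $G$ and $G'=G+(i,j)$ both lie in the class, we write $\Delta f(v)=f_{G'}(v)-f_G(v)$. The types of the actors then refer to $G$. We keep the numbering of~\cite{Riq14}.

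\begin{definition}[\cite{BRS09,BRS13}]
A score $f$ may have the following properties.
\begin{enumerate}
\item \textbf{Symmetry}: if $P_G(u)=P_G(v)$ and $S_G(u)=S_G(v)$, then $f_G(u)=f_G(v)$.
\item \textbf{Dictator property}: if $S_G(v)=V\setminus\{v\}$, then $f_G(v)=2^n$.
\item \textbf{Dictated independence}: if $|P_G(v)|=|P_H(v)|=1$, then $f_G(v)=f_H(v)$.
\item \textbf{Equal gain}: if $i\in\tL\cup\tI$ and $j\in\tF$, then $\Delta f(i)=\Delta f(j)$.
\item \textbf{Opposite gain}: if $i\in\tL\cup\tI$ and $j\in\tI$, then $\Delta f(i)=-\Delta f(j)$.
\item \textbf{Horizontal neutrality}: if $i\in\tL\cup\tI$, $j\in\tF$ and $h\in\tL\cap P_G(j)$, then $\Delta f(i)=-\Delta f(h)$.
\item \textbf{Normalization}: $\sum_v f_G(v)=\sum_x|\{v\mid C_G(x)=x_v\}|$.
\end{enumerate}
\end{definition}

On OLF systems, $\SAT$ is the only score with properties 1--7~\cite{BRS13}. For OLFM systems, \cite{Riq14} replaces properties 4 and 5 by two properties that allow $i$ to have predecessors:
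\begin{enumerate}
\item[4b.] if $i\in\cL_{k-1}$ and $j\in\cL_k$ for some $k$, then $|\Delta f(i)|=|\Delta f(j)|$;
\item[5b.] if $i\in V$ and $j\in\tI$, then $|\Delta f(i)|=|\Delta f(j)|$.
\end{enumerate}
It adds that the signs are those of properties 4 and 5 when $i\in\tL\cup\tI$. Our results hold whether or not this is made part of 4b and 5b. Theorem~4 of~\cite{Riq14} asserts that $\SAT$ is the unique score on OLFM systems with properties 1, 2, 3, 4b, 5b, 6 and 7.

\begin{example}\label{ex:five}
Let $n=5$. If $(1,2)$ is the only edge, the collective decision is the sign of $2x_1+x_3+x_4+x_5$, and
\[\SAT=(28,16,20,20,20).\]
After adding the edge $(2,3)$ the collective decision is $x_1$, and
\[\SAT=(32,16,16,16,16).\]
Thus $\Delta\SAT(2)=0$ and $\Delta\SAT(3)=-4$, which violates 5b.

Next take the edges $(1,2)$, $(3,4)$ and $(4,5)$, so that the collective decision is $x_3$. Adding $(2,5)$ turns it into the majority of $x_1,x_3,x_5$. Actor~2 stays at $16$ while actor~5 rises from $16$ to $24$, which violates 4b.
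\end{example}

The failure is also visible in Example~2 of~\cite{Riq14}, where $\SAT(4)=64$ and $\SAT(7)=72$. Deleting the edge $(4,7)$ leaves each of these actors with one predecessor, hence with score $64$. The error lies in the proof of Theorem~3 of that paper. For each $x$, the contributions to $\Delta\SAT(i)$ and $\Delta\SAT(j)$ do agree up to sign. But when $i$ has predecessors the sign may vary with $x$, so these equalities cannot be summed.

\section{Properties and axiomatization for $\SAT$ in OLFM systems}
\label{sec:res}

\subsection{Valid properties}

For a fixed actor $j$, let $G_Q$ be the digraph obtained from $G$ by making $Q$ the set of predecessors of $j$. If $G$ is an OLFM system and $Q$ is a nonempty subset of the layer above $j$, then $G_Q$ is an OLFM system with the same layers.

\begin{definition}
We consider the following stronger forms of properties 3, 4 and 5.
\begin{enumerate}
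\item[3c.] \textbf{Inclusion--exclusion}: if $P_G(j)\neq\emptyset$, then for every $v\in V$,
\[
\sum_{\emptyset\neq Q\subseteq P_G(j)}(-1)^{|Q|+1}f_{G_Q}(v)=
\begin{cases}
f_G(v) & \text{if } v\neq j,\\
2^n-f_G(j) & \text{if } v=j.
\end{cases}
\]
\item[4c.] \textbf{Equal gain}: if $i\in\tL\cup\tI$ and $j\in\tF\cup\tM$, then $\Delta f(i)=\Delta f(j)$.
\item[5c.] \textbf{Opposite gain}: if $i,j\in\tL\cup\tI$, then $\Delta f(i)=-\Delta f(j)$.
\end{enumerate}
\end{definition}

When $j$ has one predecessor, 3c says just that $f_G(j)=2^{n-1}$, which gives dictated independence. When $j$ has two predecessors, it says that every other actor receives the average of its scores in the two systems where $j$ listens to only one of them. Like the transfer axiom of Dubey~\cite{Dub75}, it is a linear relation among the scores of neighbouring systems. It does not mention the collective decision function.

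The treatment of an added edge in the next proof follows the counting argument used in~\cite{BRS09,BRS13,Riq14}.

\begin{theorem}\label{the:props}
On acyclic digraphs, and in particular on OLFM systems, $\SAT$ has properties 1--7, 3c, 4c and 5c.
\end{theorem}

\begin{proof}
Symmetry holds because exchanging $u$ and $v$ is an automorphism of $G$. If $v$ points to all other actors, every final decision equals $x_v$, which gives property~2. Property~7 is double counting. It remains to prove 3c, 4c, 5c and 6.

Fix $j$ and $x$. A change in $x_j$, or in the edges entering $j$, reaches the other actors only through $c_j$. By acyclicity, it does not affect the old or new predecessors of $j$. Under all such changes the collective decision is therefore $\psi(c_j)$, for one nondecreasing function $\psi:\{-1,1\}\to\{-1,1\}$.

For 3c, let $A$ be the set of predecessors of $j$ whose final decision is $-x_j$. In $G_Q$ we have $c_j=-x_j$ exactly when $Q\subseteq A$. The signs $(-1)^{|Q|+1}$ sum to $1$ over the nonempty subsets of any nonempty set. Hence
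\begin{equation}\label{eq:ie}
\sum_{\emptyset\neq Q\subseteq P_G(j)}(-1)^{|Q|+1}C_{G_Q}(x)
=\left\{\begin{array}{ll}
\psi(-x_j) & \text{ if } A\neq\emptyset\\
\psi(x_j) & \text{ if } A=\emptyset
\end{array}\right\}
=C_G(x^j),
\end{equation}
where the last equality holds because $j$, starting from $-x_j$, is overruled exactly when $A=\emptyset$. Multiply by $x_v/2$ and sum over $x$. By~\eqref{eq:sat} this gives 3c, since the substitution $x\mapsto x^j$ reverses $x_v$ only for $v=j$.

Now let $G'=G+(i,j)$ with $i\in\tL\cup\tI$, and let $D=\{x\mid C_G(x)\neq C_{G'}(x)\}$. Write $c_j$ and $c'_j$ for the final decisions of $j$ in $G$ and $G'$. For $x\in D$ the function $\psi$ is not constant, so it is the identity, and $C_{G'}(x)=c'_j=-c_j$. By~\eqref{eq:sat},
\[
\Delta\SAT(v)=\sum_{x\in D}x_v\,c'_j\qquad\text{for all } v\in V.
\]
If $P_G(j)=\emptyset$, then $c'_j=x_i$ and $c_j=x_j$. So $\Delta\SAT(i)=|D|=-\Delta\SAT(j)$, which is 5c. Otherwise $c'_j\neq c_j$ forces the old predecessors of $j$ to be unanimous and $i$ to oppose them. So on $D$ we have $c'_j=x_j=x_i$, and $x_h=-c'_j$ for each $h\in\tL\cap P_G(j)$. This gives 4c and 6. \qed
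\end{proof}

\subsection{The original axiomatization}

\begin{theorem}\label{the:false}
Consider scores on the OLFM systems with $n$ actors, where $n$ is odd.
\begin{enumerate}
\item[(a)] If $n\geq5$, no score has properties 1, 2, 3, 5b and 7.
\item[(b)] If $n\leq3$, then $\SAT$ is the unique score with properties 1, 2, 3, 4b, 5b, 6 and 7.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $n=1$ is immediate from property~7. Let $n\geq3$, let $f$ have properties 1, 2, 3, 5b and 7, and put $g=f-\SAT$. Then $\sum_v g_G(v)=0$ for every $G$. Let $G_0$ be the system without edges and $G_1=G_0+(1,2)$. Symmetry gives $g_{G_0}=0$.

By property~3, $g_G(v)$ takes a single value $e_v$ on the systems where $v$ has exactly one predecessor. Property~2, applied to the star in which $k$ points to all other actors, gives $\sum_{v\neq k}e_v=0$ for every $k$. So the $e_v$ are all equal, and hence all zero. Thus $f$ gives $2^{n-1}$ to every actor with exactly one predecessor. In particular, adding an edge $(2,k)$ with $k\geq3$ to $G_1$ does not change the score of actor~2. By 5b it does not change the score of $k$ either. Therefore
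\begin{equation}\label{eq:flat}
f_{G_1}(k)=2^{n-1}\qquad\text{for all } k\geq2.
\end{equation}

(a) The collective decision in $G_1$ is the sign of $2x_1+x_3+\dots+x_n$. For $n\geq5$ it depends on each $x_k$ with $k\geq3$, because the other terms can sum to zero. So $g_{G_1}(k)<0$ for $k\geq3$, while $g_{G_1}(2)=0$. Passing from $G_0$ to $G_1$, property 5b for $f$ and property~5 for $\SAT$ give
\[
\Delta f(1)\leq|\Delta f(2)|=|\Delta\SAT(2)|=\Delta\SAT(1).
\]
Hence $g_{G_1}(1)\leq0$, and $\sum_v g_{G_1}(v)<0$, a contradiction.

(b) Let $n=3$ and assume property~6 as well. Now $C_{G_1}(x)=x_1$, so by~\eqref{eq:flat} $g_{G_1}$ vanishes at two actors, and hence at all three. Up to relabelling, three systems remain. In the star and in the path, two actors have exactly one predecessor, so $g=0$. In $G_1+(3,2)$, property~6 gives $g(3)=-g(1)$ and symmetry gives $g(3)=g(1)$, so again $g=0$.

Conversely, Theorem~\ref{the:props} gives all seven properties for $\SAT$, except for 4b and 5b when $i$ has a predecessor. For $n=3$ the only such addition extends a single edge to a path, and it leaves the collective decision function unchanged. \qed
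\end{proof}

\subsection{The corrected axiomatization}

\begin{theorem}\label{the:main}
For every odd $n$, $\SAT$ is the unique score on OLFM systems with properties 1, 3c, 4c and 7.
\end{theorem}

\begin{proof}
By Theorem~\ref{the:props}, $\SAT$ has these properties. Let $f$ have them too, and put $g=f-\SAT$. Then $g$ satisfies 1 and 4c, it sums to zero on every system, and it satisfies 3c with $-g_G(j)$ in place of $2^n-f_G(j)$.

\smallskip\noindent
\emph{Step 1: $g_G(j)=0$ whenever $j$ has a predecessor.}
Summing 3c over all $v\in V$ gives $0=-2g_G(j)$.

\smallskip\noindent
\emph{Step 2: the values of $g$ on $\cL_1$ do not depend on the edges from $\cL_1$ to $\cL_2$.}
Fix $i\in\cL_1$ and $j\in\cL_2$, and put $\varphi(Q)=g_{G_Q}(i)$ for nonempty $Q\subseteq\cL_1$. By 4c and Step~1, $\varphi(Q\cup\{i\})=\varphi(Q)$. For any nonempty $R\subseteq\cL_1$, property 3c then gives
\[
\varphi(R)=\varphi(R\cup\{i\})
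=\sum_{\emptyset\neq Q\subseteq R\cup\{i\}}(-1)^{|Q|+1}\varphi(Q)
=\varphi(\{i\}),
\]
because the terms of $Q$ and $Q\cup\{i\}$ cancel for each nonempty $Q\subseteq R\setminus\{i\}$. So $\varphi$ is constant.

\smallskip\noindent
\emph{Step 3: $g_G$ vanishes on $\cL_1$.}
For each $j\in\cL_2$ in turn, make all of $\cL_1$ point to $j$. By Step~2 this does not change $g$ on $\cL_1$. In the resulting system the actors of $\cL_1$ are symmetric, so $g_G$ is constant on $\cL_1$. The constant is zero, since $g_G$ sums to zero and vanishes outside $\cL_1$. \qed
\end{proof}

\begin{remark}
Property 3c cannot be weakened to property~3 when $n\geq7$, even if we keep all of 1, 2, 4c, 5, 6 and 7. In other words, it is not enough to restrict 4b and 5b to $i\in\tL\cup\tI$. To see this, let $T$ be the set of actors outside $\cL_1\cup\cL_2$ with at least two predecessors. For $v\in T$, add to $\SAT_G(v)$ the number $|P_G(v)|$ minus its average over $T$. This preserves properties 1, 2, 3 and 7. It also preserves 4c, 5 and 6, which involve only actors of the first two layers. The new score differs from $\SAT$ when actor~1 points to $2,3,4$, $P_G(5)=\{2,3\}$, $P_G(6)=\{2,3,4\}$, and there are no other edges.
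\end{remark}

\begin{remark}
For a system with a mediator, the proof of Theorem~\ref{the:main} applies 3c only to systems with a mediator. So one may also keep properties 1--7 and 4c, and impose 3c only when $G$ has a mediator. On OLF systems this list reduces to properties 1--7, which characterize $\SAT$ there by~\cite{BRS13}. In this form the result is a literal extension of the theorem of~\cite{BRS13}, as~\cite{Riq14} intended.
\end{remark}

In Definition~\ref{def:olfm} we followed~\cite{Riq14} in placing all opinion leaders in the first layer. If they may lie in any layer, or if edges may skip layers, it suffices to add opposite gain. The proof then uses induction on the edges, in the manner of Myerson~\cite{Mye77}.

\begin{theorem}
Let $n$ be odd. On any class of acyclic digraphs on $V$ that is closed under deleting edges, $\SAT$ is the unique score with properties 1, 3c, 4c, 5c and 7.
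\end{theorem}

\begin{proof}
Existence is Theorem~\ref{the:props}. For uniqueness, define $g$ as before. Step~1 is unchanged, so $g$ vanishes on followers and mediators. Assume that $g=0$ on the digraphs of the class with fewer edges than $G$. If $i$ is an opinion leader with a successor $j$, then 4c or 5c, applied to the edge $(i,j)$, gives $g_G(i)=\pm g_G(j)=0$. The independent actors share one value by symmetry, and this value is zero by normalization. \qed
\end{proof}

\section{Concluding remarks}

An actor with predecessors passes on its final decision, but its satisfaction is measured against its initial one. This is why the gain properties fail for edges leaving such an actor. Theorem~\ref{the:main} shows that no gain property is needed for those edges: inclusion--exclusion and normalization already determine the score of every follower and mediator.

Subtracting $2^{n-1}$ from all scores turns Theorem~\ref{the:main} into an axiomatization of the Banzhaf value on OLFM systems, a possibility suggested in~\cite{Riq14}. One replaces $2^n-f_G(j)$ by $-f_G(j)$ in 3c and lowers the total in property~7 by $n2^{n-1}$.

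Identity~\eqref{eq:ie} relies on the unanimity rule. We do not know a comparably short axiomatization when an actor yields to a qualified majority of its predecessors.

\end{document}
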